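# The Multi Item Discrete Lotsizing and Scheduling Problem: Worst Case Gaps of Single Item and k-Item Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower bounds for the multi item Discrete Lotsizing and Scheduling Problem (DLSP) are usually obtained by linking the convex hulls of the single item problems through the capacity constraints. We determine how weak this bound can be, and how much is gained by adding the convex hulls of all subproblems with at most $k$ items. Setup and holding costs are non-negative and constant over the $T$ periods. For $k=1$ the worst case ratio of optimum to bound is $\Theta(\sqrt T)$, and two items suffice to reach this order. For $2\le k\le T^{1/3}/6$ the ratio lies between $\Omega(T^{1/3})$ and $O(T^{1/3}\log^3T)$. Thus pairs of items lower the exponent from $1/2$ to $1/3$, and larger subproblems in this range lower it no further. Finally, if all items have the same holding cost, the worst case ratio for $k=1$ is $(2+o(1))\ln T/\ln\ln T$.

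**Keywords:** Integrality Gap, Lagrangean Relaxation, Lot Sizing, Polyhedral Methods.

## 1 Introduction

In the multi item DLSP, items $i=1,\dots,M$ share one machine during periods $t=1,\dots,T$. In each period the machine is idle or makes one unit of one item. Item $i$ has demands $d_{it}\in\{0,1\}$, not all zero, a setup cost $S_i\ge0$ and a holding cost $h_i\ge0$. The variable $y_{it}$ indicates production and $v_{it}$ indicates a setup. We put $y_{i0}=0$ and write

$$D_i(t)=\sum_{\tau\le t}d_{i\tau},\qquad Y_i(t)=\sum_{\tau\le t}y_{i\tau},\qquad I_i(t)=Y_i(t)-D_i(t),$$

$$V_i=\sum_t v_{it},\qquad H_i=\sum_t I_i(t).$$

**DLSP:**
$$Z=\min\sum_i\,(S_iV_i+h_iH_i)\tag{1}$$
subject to
$$Y_i(t)\ge D_i(t)\quad\text{for all } i,t\tag{2}$$
$$v_{it}\ge y_{it}-y_{i,t-1}\quad\text{for all } i,t\tag{3}$$
$$\textstyle\sum_i y_{it}\le1\quad\text{for all } t\tag{4}$$
$$y_{it},v_{it}\in\{0,1\}\quad\text{for all } i,t.\tag{5}$$

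A solution of (2)–(5) is called a *schedule*. A *batch* is a maximal run of periods in which one item is made.

For a set $K$ of items, let $\mathcal P(K)$ be the convex hull of the schedules of the problem from which all other items have been deleted. Let $Z_k$ be the minimum of (1) subject to (4) and
$$(y_i,v_i)_{i\in K}\in\mathcal P(K)\quad\text{for all } K \text{ with } |K|\le k.\tag{6}$$
This is the best bound that a cutting plane algorithm can reach with inequalities valid for such subproblems. Let $\Gamma_k(T)$ be the least number such that $Z\le\Gamma_k(T)Z_k$ for all feasible instances with $T$ periods.

Kuik, Salomon, Van Hoesel and Van Wassenhove [8] describe $\mathcal P(\{i\})$ as the projection of a network flow polyhedron, and propose to base a multi item cutting plane algorithm on it. The limit of that approach is $Z_1$. By Geoffrion [5], $Z_1$ is also the best bound obtainable by dualizing (4), the approach of Fleischmann [4]. Cattrysse et al. [2] compute a bound of this type by column generation. Single item inequalities are studied by Van Eijl and Van Hoesel [3] and, for a related model, by Magnanti and Vachani [9]. Gicquel and Minoux [6] give inequalities involving several items.

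As far as we know, the quality of these multi item bounds has been assessed only by computation. The closest worst case results concern other models. Bitran and Matsuo [1] bound the error of the analogous decomposition for lotsizing with several items per period. Kellerer, Tautenhahn and Woeginger [7] remove the preemptions from a schedule of $n$ jobs at a loss of $O(\sqrt n)$ in total flow time. Our first example borrows from that setting the device of a long job obstructed by regularly spaced short ones. We also use the classical earliest due date rule: if units occupy slots that meet their due dates, they still meet them after being sorted by due date over the same slots.

In Section 2 we show that below every point of the single item polyhedron lies a schedule with few batches. In Section 3 we deduce that $\Gamma_1(T)=\Theta(\sqrt T)$, and treat the case of similarly ordered costs. Section 4 shows that $\Gamma_k(T)=T^{1/3+o(1)}$ for $2\le k\le T^{1/3}/6$. Section 5 contains conclusions and open questions.

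## 2 A Property of the Single Item DLSP Polyhedron

We regard a point of $\mathcal P(K)$ as the mean of a random schedule. Note that $V_i\ge1$ on $\mathcal P(\{i\})$.

**Lemma 1** *Let $L_i(t)$ be integers. Every $y\ge0$ that satisfies (4) and $Y_i\ge L_i$ for all $i$ is a convex combination of binary vectors with the same properties.*

**Proof.** Join a source to a node $t$ for each period by an arc of capacity one. Join node $t$ to nodes $(i,t)$, and join $(i,t)$ to $(i,t+1)$ by an arc with lower bound $L_i(t)$. The nodes $(i,T+1)$ are sinks. The vectors in question are the flows in this network, and the extremal flows are integer. □

**Definition.** Let $\kappa=\inf_{\rho>1}\,(\rho+3+2\ln T/\ln\rho)$.

The choice $\rho=\ln T/(\ln\ln T)^2$ gives $\kappa\le(2+o(1))\ln T/\ln\ln T$. In the rest of this section we omit the item index.

**Lemma 2** *For every point $(y,v)$ of the single item polyhedron there is a single item schedule with at most $\kappa V$ batches whose cumulative production $L$ satisfies $D\le L\le Y$.*

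**Proof.** Start a batch only in a period whose demand would otherwise be unmet, and continue it as long as $L\le Y$ and the horizon permit. Suppose this gives $b$ batches. Let batch $m$ start in period $s_m+1$ and have length $a_m$, and put $n_m=L(s_m)$. Then $D(s_m)=n_m$ and $D(s_m+1)=n_m+1$.

For $m<b$ let $\tau_m=s_m+a_m+1$. The batch could not be continued, so
$$Y(\tau_m)<n_{m+1}+1.\tag{7}$$
Hence $D(\tau_m)\le n_{m+1}$, and the batch is followed by $c_m=s_{m+1}-s_m-a_m\ge1$ idle periods. Put $w_m=\min\{a_m,c_m\}$.

Now take any schedule, with cumulative production $\hat Y$ and $\beta$ batches. For $m<b$ put $\xi_m=\hat Y(\tau_m)-n_{m+1}-1$. We have $D(\tau_m)\ge n_m+1$ and $D(\tau_m)\ge n_{m+1}-(c_m-1)$. Therefore
$$\xi_m\ge-w_m.\tag{8}$$

Call $m<b$ *hit* if this schedule starts a batch in one of the periods $s_m+2,\dots,s_{m+1}+1$. Its first batch starts by period $s_1+1$, so at most $\beta-1$ indices are hit. The other indices form at most $\beta$ maximal runs.

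Let $j,\dots,k$ be such a run. In periods $s_j+1,\dots,s_{k+1}+1$ the schedule never returns to production after being idle. For $j\le m\le k$ it follows that
$$\hat Y(\tau_m)=\min\{\hat Y(s_j)+\tau_m-s_j,\ \hat Y(s_{k+1}+1)\}\ge\min\{n_j+\tau_m-s_j,\ n_{k+1}+1\},$$
that is,
$$\xi_m\ge\min\Big\{\sum_{j\le l<m}c_l,\ \sum_{m<l\le k}a_l\Big\}\ge0.\tag{9}$$

Fix $\rho>1$. If $\xi_m<w_m/\rho$, then by (9) $w_m$ exceeds $\rho$ times every earlier $w_l$ of its run, or $\rho$ times every later one. Since $1\le w_l\le T$, a run has at most $2(1+\ln T/\ln\rho)$ such indices. So at least $b-\beta(3+2\ln T/\ln\rho)$ indices satisfy $\xi_m\ge w_m/\rho$. With (8) and (9) this gives
$$\sum_{m<b}\frac{\xi_m}{w_m}\ \ge\ -\beta+\frac{b-\beta(3+2\ln T/\ln\rho)}{\rho}.$$

Apply this to a random schedule with mean $(y,v)$. By (7) the left side has non-positive expectation, and $\mathbb E\beta\le V$. Hence $b\le V(\rho+3+2\ln T/\ln\rho)$. □

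**Definition.** The last periods of the batches in Lemma 2 are the *checkpoints* of the item.

**Lemma 3** *If $y'\in[0,1]^T$ satisfies $Y'(e)\ge L(e)$ at every checkpoint $e$, then $Y'\ge L\ge D$.*

**Proof.** If $t$ lies in the batch ending at $e$, then $Y'(t)\ge Y'(e)-(e-t)\ge L(t)$. If $t$ lies in the idle time following $e$, then $Y'(t)\ge Y'(e)\ge L(t)$. Before the first batch $L$ vanishes. □

## 3 The Single Item Relaxation

In all examples we put $v_{it}=1$ throughout for items with zero setup cost, and pad the horizon to length $T$ with periods without demand. Feasibility follows from Lemma 1. An optimal schedule may be assumed to make no more than is demanded.

**Theorem 1** *For $T\ge8$,*
$$\tfrac14\big\lfloor\sqrt{T/2}\big\rfloor\ \le\ \Gamma_1(T)\ \le\ 3\lceil\sqrt T\rceil+\kappa.$$
*The lower bound holds for instances with two items.*

**Proof.** Step A gives the example, and Steps B and C prove the upper bound.

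**Step A:** Let $n=\lfloor\sqrt{T/2}\rfloor$. Item $A$ has demand in periods $n^2+1,\dots,2n^2$, with $S_A=1$ and $h_A=0$. Item $B$ has demand in periods $n,2n,\dots,2n^2$, with $S_B=0$ and $h_B=1/n$.

Make $A$ in a single batch, which fills the first or the second $n^2$ periods with equal probability. Make all units of $B$ on time, or all one period early, with equal probability. The means satisfy (4), so $Z_1\le2$.

In an optimal schedule, consider a batch of $A$ of length $p$ that contains $f$ demand periods of $B$. Then $p<(f+1)n$. The $f$ units of $B$ are made before the batch, so together they wait at least $nf(f-1)/2$ periods. The batch therefore accounts for a cost of at least
$$1+f(f-1)/2\ \ge\ (f+1)/2\ \ge\ p/(2n).$$
Summing over the batches gives $Z\ge n/2$.

**Step B:** Let $(y,v)$ attain $Z_1$ in an arbitrary instance, and take $L_i$ from Lemma 2. By Lemma 1 there is a random schedule with mean $y$ and cumulative production at least $L_i$ for each item. We view it as a word of length $T$, whose letters are items and blanks.

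Divide the horizon into blocks of $\ell=\lceil\sqrt T\rceil$ periods, the last possibly shorter. For a block $J$ let $x_{iJ}=\min_{t\in J}y_{it}$. If the word has letter $i$ in period $t\in J$, *mark* this letter with probability $x_{iJ}/y_{it}$. Period $t$ then holds a marked $i$ with probability $x_{iJ}$.

For each item $i$, split the blocks further after each of its checkpoints. The marked letters $i$ in one of the resulting intervals form a *group*. For all groups simultaneously, delete all letters of the group but the last, and reinsert them immediately before the last.

Letters that were not deleted keep their period or move earlier. A reinserted letter ends before the original period of the last letter of its group. Hence no item loses cumulative production at any of its checkpoints. By Lemma 3 the new word is a schedule.

**Step C:** Item $i$ now has at most one batch for each group and one for each unmarked letter. It has at most $\kappa V_i+\ell$ groups. The expected number of its unmarked letters is
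$$\sum_J\sum_{t\in J}(y_{it}-x_{iJ})\le\ell\sum_t|y_{it}-y_{i,t-1}|\le2\ell V_i.$$
As $V_i\ge1$, its expected number of setups is at most $(3\ell+\kappa)V_i$.

The total inventory of item $j$ rises by at most the number of pairs in which a letter other than $j$ passes from before a letter $j$ to behind it. In such a pair the first letter is marked and both lie in the same block.

Let $\mu_J\le\ell$ be the number of marked letters other than $j$ in block $J$. Let $\delta_J$ be the demand for $j$ in $J$, and let $\hat I_J$ be the inventory of $j$ at the end of $J$. Block $J$ has at most $\delta_J+\hat I_J$ letters $j$, so the rise is at most
$$\sum_J\delta_J\mu_J+\ell\sum_J\hat I_J.$$
The second term has expectation at most $\ell H_j$. For each demand period $t\in J$ of item $j$,
$$I_j(t-1)\ge1-y_{jt}\ge\sum_{i\ne j}x_{iJ}\ge\mathbb E\mu_J/\ell.$$
So the first term also has expectation at most $\ell H_j$. The expected total inventory of $j$ is thus at most $(1+2\ell)H_j$, and $Z\le(3\ell+\kappa)Z_1$. □

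**Remark.** The cost assumption of [8] allows non-negative holding costs that vary in time and non-negative setup costs that are non-increasing in time. For such costs the worst case of $Z/Z_1$ is $\Theta(T)$.

For the upper bound, apply Lemma 1 and pay a setup in every production period. This gives $Z\le TZ_1$, because $S_{it}y_{it}\le\sum_{\tau\le t}S_{i\tau}v_{i\tau}$.

For the lower bound, let $T$ be even and let $A$ have demand throughout the second half, with costs as in Step A. Give $B$ a demand in each even period and no setup cost. Let its holding cost be $0$ in odd periods and $T$ in even periods. The mixture of Step A gives $Z_1\le1$. In a schedule of cost below $T$, no batch of $A$ is longer than two. Hence $Z\ge T/4$.

In these examples, the item that is expensive to set up is cheap to hold. The following assumption excludes this.

**Assumption 1** *The items can be numbered so that $S_1\ge\dots\ge S_M$ and $h_1\ge\dots\ge h_M$.*

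It holds, in particular, if all setup costs are equal or all holding costs are equal.

**Theorem 2** *Under Assumption 1, $Z\le2\kappa Z_1$. If all holding costs are equal, then $Z\le\kappa Z_1$. There are instances with two items and zero holding costs for which $Z/Z_1\ge(2-o(1))\ln T/\ln\ln T$.*

**Proof.** We prove the three assertions in turn.

**Step A:** Let $(y,v)$ attain $Z_1$. Regard each batch given by Lemma 2 as a job that is due at its checkpoint. Take the jobs in order of item number, and give each the latest free periods not after its due date. For the moment we allow periods $t\le0$.

Let $N_i(t)$ count the periods up to $t$ that are given to items $1,\dots,i$. We claim that
$$N_i(t)\le\sum_{j\le i}Y_j(t)\quad\text{for }0\le t\le T.\tag{10}$$
Take the least $u\ge t$ such that period $u+1$ is not given to these items. Every job of these items with a period up to $u$ is due by $u$, since otherwise it would have taken $u+1$. By (4),
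$$N_i(t)+u-t=N_i(u)\le\sum_{j\le i}L_j(u)\le\sum_{j\le i}Y_j(u)\le\sum_{j\le i}Y_j(t)+u-t.$$
This proves (10).

The case $t=0$ shows that no period $t\le0$ is used, so by Lemma 3 we have a schedule. Multiply (10) by $h_i-h_{i+1}$, where $h_{M+1}=0$, and sum over $i$ and $t$. This shows that the holding cost is at most $\sum_ih_iH_i$.

A job that is placed in $p$ pieces merges the $p-1$ maximal occupied intervals between them. It therefore raises the number of maximal occupied intervals by at most $2-p$. Hence, for every $r$, the first $r$ jobs have at most $2r$ pieces. Setup costs are non-increasing along the job order, so summation by parts bounds the setup cost by $2\kappa\sum_iS_iV_i$.

**Step B:** If all holding costs are equal, sort the units by due date over the occupied periods, keeping the units of each job consecutive. This preserves the due dates and the total inventory. Then close the idle gaps within each job by moving its units towards its last unit. Inventory does not rise, and each job needs at most one setup.

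**Step C:** Let $\rho=\lceil\ln T\rceil$ and $p=\lfloor\log_\rho(T/4)\rfloor-1$. For $m=-p,\dots,p$ put $w_m=\rho^{p+1-|m|}$. For large $T$ their sum $N$ is at most $T/2$.

Divide the first $2N$ periods into consecutive rounds of lengths $2w_m$. Item $A$ has demand throughout the second half of each round, and $S_A=1$. With probability $1-2/\rho$ make $A$ in periods $1,\dots,N$, and otherwise make every unit on time. Let $y_A$ be the mean.

Item $B$ has $S_B=0$ and cumulative demand $\lfloor t-Y_A(t)\rfloor$ for $t\le2N$. Put $y_{Bt}=1-y_{At}$ in these periods. By Lemma 1 this lies in the polyhedron of $B$. Thus $Z_1\le1+2(2p+1)/\rho=1+o(1)$.

Consider round $m$, and let $a=\sum_{l<m}w_l$. We have $\min\{a,N-a-w_m\}\le w_m/(\rho-1)$. At the middle $t=2a+w_m$ of the round, therefore,
$$Y_A(t)=a+\Big(1-\frac2\rho\Big)\big(w_m+\min\{a,N-a-w_m\}\big)\le a+w_m-\frac{w_m}{\rho-1}\le a+w_m-1.$$
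Because of the demand for $B$, every schedule makes at most $\lceil Y_A(t)\rceil\le a+w_m-1$ units of $A$ by period $t$. It makes at least $a$ units before the round and at least $a+w_m$ by its end. So $A$ is absent from some period of the first half and present in some period of the second half.

Every round thus contains a setup, and $Z\ge2p+1=(2-o(1))\ln T/\ln\ln T$. □

## 4 Relaxations with Several Items

We begin with the lower bound. The example divides the obstructing demand among so many items that no $k$ of them reveal the obstruction.

**Theorem 3** *If $n\ge4$ is an integer, $T\ge3n^3$ and $k\le n/4$, then $\Gamma_k(T)\ge n/4$.*

**Proof.** There are $2n$ rounds. Each consists of a *wall* of $n^2$ periods followed by a *bin* with positions $1,\dots,2n$. This uses at most $3n^3$ periods. The items are:

- item $C$, with demand in every wall period;
- for each bin and each position $2,\dots,2n$, a *unit item* whose only demand is at that position;
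- item $A$, with demand at the last $n$ positions of the last bin.

Item $A$ has $S_A=1$ and $h_A=0$. All other items have setup cost $0$ and holding cost $n^{-2}$.

**Step A:** We show that $Z\ge n$. The items other than $A$ have a total demand of one in every period of the rounds, except the first periods $\sigma_1<\dots<\sigma_{2n}$ of the bins. In an optimal schedule they leave exactly $2n$ periods $u_1<\dots<u_{2n}$ of the rounds unused. Feasibility gives $u_r\ge\sigma_r$, and their total inventory is $\sum_r(u_r-\sigma_r)$.

A batch of $A$ of length $p$ occupies consecutive periods $u_{r-p+1},\dots,u_r$. The $\sigma_r$ are $n^2+2n$ apart, so $u_{r-j}-\sigma_{r-j}\ge jn^2$ for $0\le j<p$. The batch accounts for a cost of at least $1+p(p-1)/2\ge p$. Hence $Z\ge n$.

**Step B:** We define a fractional solution of cost at most 4. Make $C$ on time. Make $A$ in one batch, in the second half of a uniformly chosen bin.

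In each bin choose $a,b\in\{1,\dots,n\}$ independently and uniformly. Make the unit items due at $2,\dots,a$ one period early, the item due at $n+b$ at position $a$, and the others on time. Their total inventory is $n+b-1$, which has mean below $3n/2$.

Each position in the second half of a bin is left free by the unit items with probability $1/n$, and is used by $A$ with probability $1/(2n)$. So the means satisfy (4). Their cost is at most $1+2n\cdot(3n/2)\cdot n^{-2}=4$.

**Step C:** We verify (6). Only sets $K$ containing $A$ need attention. Fix a bin, and consider only its unit items that belong to $K$.

Let $\Lambda$ consist of those that are due in the second half. Each of the others uses only two positions. Let $U$ be the set of positions in the first half that none of these others can use. Then $|U|\ge n-2k\ge n/2\ge|\Lambda|$.

Suppose $\Lambda\ne\emptyset$. Let $\Omega$ be the event that $a\in U$ and the item due at $n+b$ is in $\Lambda$. It has probability $|U||\Lambda|/n^2$. On $\Omega$ we reschedule the items of $\Lambda$. With probability $1/|\Lambda|$ we assign all of them to uniformly random distinct positions of $U$. Otherwise we make all of them on time.

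No conflict arises within $K$. Each item of $\Lambda$ still occupies each position of $U$ with probability $1/n^2$, so all means are unchanged. The second half of the bin is now free with probability at least $|U|/n^2\ge1/(2n)$. If $\Lambda=\emptyset$ it is always free.

The distribution in each bin can therefore be written as $\frac1{2n}\pi'+(1-\frac1{2n})\pi''$, where $\pi'$ leaves the second half free. Use $\pi'$ in the bin chosen for $A$ and $\pi''$ in every other bin. This is a random schedule for $K$ with the required mean. Hence $Z_k\le4$. □

The upper bound needs two lemmas.

**Definition.** For a non-negative sequence $f(1),\dots,f(n)$, with $f(0)=0$, let
$$\Delta(f)=\sum_t\max\{0,f(t)-f(t-1)\}.$$
For a set $R$, let $\Delta(R)$ be the number of its maximal intervals, and let $f(R)=\sum_{t\in R}f(t)$.

The total decrease of $f$ is at most $\Delta(f)$. The sum, maximum and minimum of $f$ and $g$ have $\Delta$ at most $\Delta(f)+\Delta(g)$. Moreover $\Delta(y_i)\le V_i$, and
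$$\Delta(f)=\int_0^\infty\Delta(\{t:f(t)>\theta\})\,d\theta.\tag{11}$$

The first lemma is the only place where pairs of items are used.

**Lemma 4** *Let $(y,v)$ satisfy (6) for $k=2$, and let $\ell$ be a positive integer. There are non-negative sequences $r_i$ with $\sum_tr_i(t)\le9\ell V_i$ and $\Delta(r_i)\le9V_i$ such that the numbers*
$$q_j(t)=\max\Big\{0,\ 1-y_{jt}-r_j(t),\ \max_{i\ne j}\big(y_{it}-r_i(t)\big)\Big\}$$
*satisfy $\sum_tq_j(t)y_{jt}\le2H_j/\ell$ for every item $j$.*

**Proof.** Divide the horizon into blocks of $\ell$ periods, the last possibly shorter. Put $r_i=1$ on the first block and on the last two. For any other block $J$, let $J^+$ be its union with its two neighbours, and put
$$r_i(t)=\sum_{u\in J^+}(2v_{iu}-y_{iu}+y_{i,u-1})\quad\text{for }t\in J.$$
The summands are non-negative and total at most $2V_i$ over the horizon. So the values of $r_i$, taken once per block, sum to at most $6V_i+3\le9V_i$. Both bounds on $r_i$ follow.

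In a schedule each summand is at least $|y_{iu}-y_{i,u-1}|$. Hence any random schedule with mean $(y_i,v_i)$ makes $i$ throughout $J^+$ with probability at least $y_{it}-r_i(t)$. It makes $i$ nowhere in $J^+$ with probability at least $1-y_{it}-r_i(t)$.

Let $q$ be the maximum of $q_j$ on $J$. It vanishes on the three exceptional blocks. On the other blocks, (6) for $\{j\}$ or for a suitable pair $\{i,j\}$ gives a random schedule in which item $j$ has mean $y_j$ and is absent from $J^+$ with probability at least $q$.

Take $s$ in the block before $J$, and let $\delta=D_j(s+2\ell)-D_j(s)$. Then $I_j(s)\ge q\delta$ and $I_j(s+2\ell)\ge\sum_{t\in J}y_{jt}-\delta$. Since $q\le1$,
$$q\sum_{t\in J}y_{jt}\le I_j(s)+I_j(s+2\ell).$$
Sum over the $\ell$ choices of $s$ and over the blocks. □

The second lemma reserves a few cheap intervals into which scattered production can be postponed.

**Lemma 5** *Let $X\in[0,1]^n$, $p\in\mathbb R_+^n$ and $\sigma>0$. There are sets $R,U\subseteq\{1,\dots,n\}$ such that*

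*(a) $X<1/4$ on $U$, and $X(U)\le2$;*

*(b) $|R\cap[t,n]|\ge X([t,n]\setminus U)$ for all $t$;*

*(c) $p(R)+\sigma\Delta(R)=O\big(p\cdot X+\sigma\Delta(X)+\sigma\log(n+1)\big)$.*

**Proof.** Call $t$ *low* if $X(t)<1/4$, and *high* otherwise. The *low mass* of a set is the sum of $X$ over its low elements. Working from the right, split $\{1,\dots,n\}$ into intervals $G_0,\dots,G_m$, closing $G_k$ as soon as its low mass reaches $2^k$. The last interval may fall short. Then $m=O(\log(n+1))$. Let $U$ consist of the low elements of $G_0$, so that (a) holds. Put $X'=\min\{1,4X\}$.

Fix $G=G_k$, and give a set $F\subseteq G$ the cost $p(F)+\sigma\Delta(F)$. For $\theta$ uniform in $[0,1)$, the level set $\{t\in G:X'(t)>\theta\}$ has mean size $X'(G)$. By (11) its mean cost is
$$\gamma_k=\sum_{t\in G}p(t)X'(t)+\sigma\Delta(X'|_G).$$
Consider the lower convex hull of the points (size, cost) of the level sets. It yields two level sets $F\subseteq F'$ and weights $1-\alpha,\alpha$ with mean size $X'(G)$ and mean cost at most $\gamma_k$.

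Order $F'\setminus F$ cyclically. Form $R_k$ by adding to $F$ a run of consecutive elements in this order, with a uniformly random start. Its length is $\alpha|F'\setminus F|$, randomly rounded up or down so as to keep this mean. Each element of $F'\setminus F$ is then chosen with probability $\alpha$.

A pair $t-1,t$ with at most one member in $F'\setminus F$ contributes to $\mathbb E\Delta(R_k)$ exactly what it contributes to the mixture of $F$ and $F'$. The remaining pairs contribute at most one in total. So some outcome has cost at most $\gamma_k+\sigma$. Fix such outcomes and let $R=\bigcup_kR_k$. Since $\sum_k\Delta(X'|_{G_k})\le4\Delta(X)+m+1$, we obtain (c).

The set $R_k$ contains all high elements of $G_k$ and has at least $\lfloor X'(G_k)\rfloor$ elements. For $k<m$ it therefore has at least $2^{k+2}$ low elements. This exceeds the low mass of $G_{k+1}$, which lies to the left of $G_k$. This proves (b). □

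**Theorem 4** *$\Gamma_2(T)=O(T^{1/3}\log^3T)$.*

**Proof.** We rearrange an optimal fractional solution until most of its production fills whole periods, in few intervals. We then round the rest by Lemma 1.

By Theorem 1 we may assume that $T$ is large. If $Z_2=0$, then $Z_1=0$ and so $Z=0$. We therefore scale the costs so that $Z_2=1$, and take a rational solution $(y,v)$ attaining this value.

Put $\lambda=\log_2T$ and $\ell=\lceil T^{1/3}\lambda^2\rceil$. Let $W$ be the least power of two that is at least $T^{2/3}\lambda$. Then $W/\ell$, $T/W$ and $\kappa$ are all $O(T^{1/3}/\lambda)$.

**Step A: Stages.** Replace each $h_i$ by the least power of two that is at least $\max\{T^{-2},\min\{h_i,T^2\}\}$. Only $O(\lambda)$ values remain. Since $\sum_iH_i\le T^2$, we now have $\sum_ih_iH_i\le4$.

A schedule of new cost below $T^2$ holds no inventory of an item whose holding cost was lowered. Its original cost is thus at most its new cost, and we may work with the new costs.

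For $c=0,\dots,\log_2W$, say that item $i$ has *class* $c$ if $2^{-c-1}<S_i\le2^{-c}$. Since $S_i\le1$, the items without a class have $S_i<1/W$. A *stage* consists of all items with a given class and a given holding cost. We process the stages in order of non-decreasing class. There are $O(\lambda)$ stages per class and $O(\lambda^2)$ in all.

During a stage of class $c$, let $\mathcal I$ be the set of items of this and all earlier stages. From $\sum_iS_iV_i\le1$ we get
$$|\mathcal I|\le\sum_{i\in\mathcal I}V_i\le2^{c+1}.\tag{12}$$

**Step B: Grains.** Take $r_i$ and $q_i$ from Lemma 4. By (11) there is a $\theta_i\in[1/2,2/3]$ such that
$$F_i=\{t:y_{it}-r_i(t)>\theta_i\}$$
has $O(V_i)$ maximal intervals. Define
$$x_i(t)=\begin{cases}y_{it}&\text{if }t\in F_i,\\ \max\{0,y_{it}-12r_i(t)\}&\text{otherwise.}\end{cases}$$
Then $\Delta(x_i)=O(V_i)$ and $\sum_t(y_{it}-x_i(t))=O(\ell V_i)$. Furthermore,
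$$x_i(t)\le6q_j(t)\quad\text{unless } i=j\text{ and }t\in F_j.\tag{13}$$
For $i\ne j$ this follows from $x_i(t)\le2\max\{0,y_{it}-r_i(t)\}$. If $t\notin F_j$ and $x_j(t)>0$, then $r_j(t)<1/12$ and $y_{jt}\le2/3+r_j(t)$, so $q_j(t)\ge1/6$.

Let $Q$ be a common denominator of all $y_{it}$ and $x_i(t)$. Divide each period into $Q$ ordered *cells*, each holding one *grain*. Initially period $t$ holds $Qy_{it}$ grains of item $i$, of which $Qx_i(t)$ are called *core* grains. The remaining cells hold blank grains, which have no costs and no due dates.

A grain $g$ that starts as a grain of item $j$ in period $t$ has the fixed attributes $h(g)=h_j$ and $q(g)=q_j(t)$. It is called *dominant* if $t\in F_j$. By Lemma 4,
$$\frac1Q\sum_gh(g)q(g)\le\frac8\ell.\tag{14}$$

The grain also carries a *label*, consisting of its item and a due date. The due date is the first checkpoint of $j$ at or after $t$, or $T$ if there is none. We shall move grains, and permute labels among grains with equal $h(g)$. No grain will lie after its due date, so by Lemma 3 the fractional production always satisfies (2). The holding cost is unaffected by relabelling. It rises by $h(g)/Q$ for each period by which $g$ moves earlier.

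**Step C: One stage.** Periods will be *frozen*, after which their contents never change. Initially none is frozen. In a stage of class $c$, the *active* grains are the core grains of the items of the stage that lie in unfrozen periods. Put $X=\sum_{i\in\mathcal I}x_i$. Then $X\le1$, and $\Delta(X)=O(2^c)$ by (12). The stage consists of four operations.

1. Permute the labels of the active grains so that they appear in order of due date, with equal labels consecutive.

2. Call a period a *cut* if it holds the last active grain with some label, or if it is a multiple of $W/2^c$. Freeze the cuts. They divide the unfrozen periods into *segments*.

3. Treat each segment as a sequence, skipping frozen periods. Apply Lemma 5 to it with $X$, with $\sigma=2^{-c}$, and with the prices $p$ defined in Step D. This gives sets $R$ and $U$.

4. In each segment, let $E$ be the set of cells that hold active grains outside $U$. Let $E'$ consist of the last $|E|$ cells of $R$. Pair the cells of $E\setminus E'$ with those of $E'\setminus E$ in order of time, and exchange their grains. Freeze the periods that meet $E'$.

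We say that the grains taken out of $E'\setminus E$ are *evicted*. A period all of whose cells lie in $E'$ is *full*.

We check that these operations are valid. A grain in an unfrozen period either has never moved, or was evicted into a cell vacated by an active grain. By induction over the stages, each active grain therefore lies in a cell that initially held a core grain of an item in $\mathcal I$. So period $t$ holds at most $QX(t)$ active grains.

By Lemma 5(b), $E'$ exists, and every final part of the segment has at least as many cells in $E'$ as in $E$. Hence evicted grains never move to a later period. They move earlier by less than $W/2^c$.

All active grains in a segment have the same label. The last active grain with this label lies in a cut after the segment, and meets its due date by the earliest due date rule. So operation 4 respects all due dates, and each full period is devoted to a single item.

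By Lemma 2 and (12), the stage has at most $2^{c+1}(\kappa+1)$ labels. The numbers of cuts and of segments are therefore
$$O(2^cT^{1/3}/\lambda).\tag{15}$$

**Step D: Holding costs.** A grain is evicted at most once per stage. If it is first evicted in a stage of class $c$, it therefore moves earlier by at most $\omega_c$ periods in total, where $\omega_c=O(\lambda W/2^c)$ is the sum of $W/2^{c'}$ over all stages of class $c'\ge c$.

For an unfrozen period $t$, define $p(t)$ as the sum of $\omega_ch(g)/Q$ over the grains in $t$ that have never moved, omitting the dominant grains of the current stage. The omitted grains lie in periods with $X>1/2$. By Lemma 5(a) their cells belong to $E$, so they are not evicted and they end in frozen periods.

This has two consequences. First, the total rise in holding cost is at most the sum of $p(R)$ over all segments of all stages. Second, no unmoved dominant grain of an earlier stage is still in an unfrozen period.

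So if a grain $g$ counted in $p(t)$ is dominant, its item is not in $\mathcal I$. By (12) and (13), every non-blank grain counted in $p(t)$ thus satisfies $X(t)\le6\cdot2^{c+1}q(g)$. Now (14) gives
$$\sum_tp(t)X(t)=O(2^c\omega_c/\ell)=O(T^{1/3}).$$

The values of $\Delta(X)$ on the segments sum to at most $\Delta(X)$ plus the number of segments. By Lemma 5(c) and (15), each stage therefore satisfies
$$\sum_{\text{segments}}\big(p(R)+2^{-c}\Delta(R)\big)=O(T^{1/3}).\tag{16}$$
After all stages, the holding cost is $O(T^{1/3}\lambda^2)$.

**Step E: Setup costs.** Apply Lemma 1 to the final fractional production. The expected holding cost is unchanged, and each full period keeps its item. We pay one setup for each interval of full periods created in a segment, and one for each unit made in any other period.

An interval in the order of a segment becomes an interval of time when the frozen periods in its gaps are added. By (15) and (16), a stage of class $c$ therefore raises the number of maximal frozen intervals by $O(2^cT^{1/3})$. Summing over the earlier stages, this number is $O(2^cT^{1/3}\lambda)$ when the stage begins.

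The full periods of a segment form a final part of $R$, and each maximal frozen interval splits at most one of their intervals. So the full periods of the stage form $O(2^cT^{1/3}\lambda)$ intervals of time, at a cost of at most $2^{-c}$ each. Over all stages this is $O(T^{1/3}\lambda^3)$.

In expectation, a grain of item $i$ outside the full periods costs $S_i/Q$. There are three kinds of such grains.

- Grains that are not core cost $O(\ell\sum_iS_iV_i)=O(\ell)$.
- Grains of items without a class cost at most $T/W$.
- Any other such grain was left in a set $U$ during its own stage, or was frozen in a period that is not full during or before its own stage. If this happened in a stage of class $c$, its item has $S_i\le2^{-c}$. A stage leaves at most one unit per cut and three units per segment in this way. By (15) the total cost is $O(T^{1/3}\lambda)$.

The expected cost of the schedule is thus $O(T^{1/3}\lambda^3)$. For large $T$ this is below $T^2$, as Step A requires. □

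Since $Z_k\ge Z_2$ for $k\ge2$, Theorem 4 and Theorem 3 with $n=\lfloor(T/3)^{1/3}\rfloor$ give the following.

**Corollary 1** *For all sufficiently large $T$ and all $k$ with $2\le k\le T^{1/3}/6$,*
$$T^{1/3}/6\ \le\ \Gamma_k(T)\ =\ O(T^{1/3}\log^3T).$$

## 5 Summary and Conclusions

For non-negative costs that are constant in time, complete descriptions of the single item polyhedra leave a worst case gap of $\Theta(\sqrt T)$ in the multi item DLSP. Adding the two item polyhedra reduces the gap to $T^{1/3}$, up to logarithmic factors. Polyhedra for as many as $T^{1/3}/6$ items give the same exponent. When setup and holding costs are similarly ordered, the single item gap is $\Theta(\log T/\log\log T)$, with leading constant 2 for a common holding cost.

Three questions remain open. The first is whether the logarithmic factors in Theorem 4 are needed. The second is whether the single item gap is bounded by a constant when all setup costs are equal. The third concerns inequalities that use the combined demand of many items. These are not covered by (6), and the example of Theorem 3 suggests that a cutting plane algorithm should include them.
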